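\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ex}{\mathbb E}
\newcommand{\hc}{\hat c}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}

\title{Approximating Min-Max-Min Robust Matroid Problems\\ with Discrete Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In min-max-min robust optimization, $K$ solutions are fixed in advance and the cheapest one is used after the costs are observed. If up to $\Gamma$ of the $n$ cost coefficients may jump to their upper values, the problem is inapproximable in general, and the known heuristics have no guarantee. We show that, for matroids, the performance of the best $K$ solutions can be approached by a moderately longer list, built by running the greedy algorithm on random scenarios.

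For the spanning tree and the selection problem we compute, in time polynomial in $K$ and $n$, a list whose worst-case cost is within a factor $O(\log\min\{2K,n\})$ of the optimum for $K$ solutions. This holds for all nonnegative costs and deviations and for every $\Gamma$. If the deviations model failures, the factor becomes $1+\varepsilon$, measured against the optimum for the budget $\lceil(1+\varepsilon)\Gamma\rceil$. Both results extend to every matroid, with $(Kn)^{O((\log\log n)^2)}$ solutions. They rest on a new sampling theorem for matroids. In contrast, for general problems given by a nominal oracle, any finite factor requires $n^{\Omega(\log n)}$ steps, already for polynomial $K$.
\end{abstract}

\section{Introduction}

We start from a nominal problem
\begin{equation}\label{M1}
\min_{x\in\X}\ c(x),\tag{M$^1$}
\end{equation}
where $\X$ is a family of subsets of $[n]=\{1,\dots,n\}$ and $c(x)=\sum_{i\in x}c_i$. Item $i$ has a nominal cost $\hc_i$ and a deviation $d_i\ge0$. In the \emph{scenario} $S\subseteq[n]$, the items of $S$ cost $\hc_i+d_i$ and all others cost $\hc_i$. We call this cost vector $c_S$ and write $z(S)=\min_{x\in\X}c_S(x)$. Under discrete budgeted uncertainty, every scenario with $|S|\le\Gamma$ can occur. Bertsimas and Sim~\cite{BS} showed that
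\begin{equation}
\min_{x\in\X}\ \max_{|S|\le\Gamma}\ c_S(x)\tag{M$^2$}
\end{equation}
reduces to $n+1$ nominal problems. The min-max-min model of Buchheim and Kurtz~\cite{BK} replaces the single solution by a list:
\begin{equation}\label{M3}
\opt(K,\Gamma)=\min_{\cL\subseteq\X,\ |\cL|\le K}\cost_\Gamma(\cL),
\qquad
\cost_\Gamma(\cL)=\max_{|S|\le\Gamma}\ \min_{x\in\cL}\ c_S(x).\tag{M$^3$}
\end{equation}

For convex uncertainty sets, $n+1$ solutions are as good as any number, and they can be computed with an oracle for~\eqref{M1}~\cite{BK}. Guarantees for shorter lists are given in~\cite{Kurtz}, and exact algorithms for the convex budgeted set in~\cite{CGKP,TG}. These results use the fact that a list is then worth exactly as much as its best convex combination, which is false for~\eqref{M3}. Goerigk, Kurtz and Poss~\cite{GKP} initiated the study of~\eqref{M3}. They proved it NP-hard for selection and spanning trees when $K=2$, and inapproximable for paths with few edges. They also proposed heuristics that solve polynomially many nominal problems and work well in experiments. To our knowledge, no efficient algorithm with an approximation guarantee was known for these problems when $K$ and $\Gamma$ are part of the input. Listing one optimal solution per scenario takes up to $n^\Gamma$ solutions.

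We look for such a guarantee and allow the list to be longer than $K$. This concession seems hard to avoid. For selection with $\hc=0$ and $d=\mathbf 1$, a list has cost zero exactly when the complements of its members form a covering design. A finite ratio with exactly $K$ solutions would thus construct optimal covering designs, a task that includes Tur\'an's hypergraph problem. For matroids, the lists of cost zero are the uncoverings-by-bases studied by Bailey and Stevens~\cite{BaS}. The fault-tolerant bases of~\cite{BFGM,KNS} are different objects, since there one redundant set of items is bought.

Our algorithms solve the nominal problem on random scenarios, like the heuristic of Eufinger et al.~\cite{EKBC}. However, our scenarios usually lie far outside the uncertainty set, so that one of them contains the true scenario. This device is familiar from information set decoding~\cite{Prange} and from fault-tolerant graph algorithms~\cite{DK,WY}. What is new is that it competes with the best list for the given instance. The closest earlier tool is Karger's matroid sampling theorem~\cite{Karger}, whose logarithmic oversampling factor would lead to lists of length $(Kn)^{O(\log n)}$.

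In Section~\ref{sec:sampling} we reduce this factor to $O((\log\log n)^2)$ in our setting, and to a constant for graphic and uniform matroids. Section~\ref{sec:alg} derives two approximation algorithms. Section~\ref{sec:lb} shows that a nominal oracle alone cannot give the same guarantees, and Section~\ref{sec:concl} lists open questions. Table~\ref{tab} collects the results.

\begin{table}[htb]
\centering\small
\begin{tabular}{ll|lll|l}
Problem & Deviations & Benchmark budget & Ratio & Time and list length & Theorem\\\hline
Tree, selection & arbitrary & $\Gamma$ & $O(\log\min\{2K,n\})$ & $(Kn)^{O(1)}$ & \ref{thm:general}\\
Matroid & arbitrary & $\Gamma$ & $O(\log\min\{2K,n\})$ & $(Kn)^{O((\log\log n)^2)}$ & \ref{thm:general}\\
Tree, selection & failures & $\lceil(1+\varepsilon)\Gamma\rceil$ & $1+\varepsilon$ & $(Kn)^{O(1)}$ & \ref{thm:failure}\\
Matroid & failures & $\lceil(1+\varepsilon)\Gamma\rceil$ & $1+\varepsilon$ & $(Kn)^{O((\log\log n)^2)}$ & \ref{thm:failure}\\
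Oracle only & failures & $O(\Gamma)$ & any finite & time $n^{\Omega(\log n)}$, $K=n^4$ & \ref{thm:lb}
\end{tabular}
\caption{Results for $\hc\ge0$ and fixed $\varepsilon>0$. The computed list is always evaluated at the full budget $\Gamma$. It is compared with the best $K$ solutions for the benchmark budget.}\label{tab}
\end{table}

\section{Sampling in matroids}\label{sec:sampling}

Let $M$ be a matroid on $E$ with rank function $\rk$, rank $r$ and closure operator $\cl$. The \emph{corank} of $X\subseteq E$ is $\kappa(X)=r-\rk(X)$. A \emph{sample of rate $p$} contains each element independently with probability $1-e^{-p}$, so it avoids a set $P$ with probability $e^{-p|P|}$. For $\mu>0$ and $\sigma\ge8$, we call a random set $B$ \emph{$(\mu,\sigma)$-evasive} if
\[
\Pr[B\cap P=\emptyset]\ge e^{-\mu|P|}\qquad\text{whenever }\mu|P|\le\sigma .
\]
No independence is assumed. A family of sets is \emph{$\ell$-robust} if every set of at most $\ell$ elements is disjoint from one of its members. The first lemma links the two notions. It is analogous to the passage to a spread subfamily in~\cite{ALWZ}.

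\begin{lemma}\label{lem:extract}
Consider an $\ell$-robust family of at most $K$ sets, and let $\mu\ell\ge2\max\{\ln K,\sigma\}$. Then a uniformly random member of a suitable nonempty subfamily is $(\mu,\sigma)$-evasive.
\end{lemma}
\begin{proof}
As long as some $P$ with $\mu|P|\le\sigma$ is avoided by less than an $e^{-\mu|P|}$ fraction of the current members, discard all members that meet $P$. Each such $P$ has $1\le|P|\le\ell/2$. Suppose the sizes of the chosen sets add up to at least $\ell/2$ at some point. When this first happens, the sum is at most $\ell$, and fewer than $Ke^{-\mu\ell/2}\le1$ members remain. This contradicts robustness. So the procedure stops earlier, and by robustness some member remains.
\end{proof}

Let $c_0$ be a sufficiently large absolute constant, and put
\[
t_\sigma=\begin{cases}c_0&\text{if $M$ is graphic or uniform,}\\ c_0\ln^2\sigma&\text{otherwise.}\end{cases}
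\]

\begin{theorem}\label{thm:sampling}
Let $B$ be $(\mu,\sigma)$-evasive and let $R$ be a sample of rate at least $\mu t_\sigma$. Then
\[
\Ex\,\kappa(R)\le\Ex\,\kappa(B)+re^{-\sigma}.
\]
\end{theorem}

We will take $\sigma$ of order $\log n$. The rest of this section proves the theorem.

\subsection{Basic estimates}

If $\mu>\sigma$, then $R$ misses at most $re^{-\sigma}$ elements of a fixed base in expectation, and we are done. So let $\mu\le\sigma$. Then $\Pr[i\in B]\le1-e^{-\mu}\le\mu$ for every element $i$. We call $\rho(X)=\mu|X|$ the \emph{mass} of $X$, so that $\Ex|B\cap X|\le\rho(X)$.

Give the elements independent exponential arrival times of rate $\mu$, and let $R_t$ be the set of arrivals up to time $t$. This is a sample of rate $\mu t$. Put
\[
g=\Ex\,\kappa(B),\qquad D(t)=\Ex\,\kappa(R_t),\qquad u(t)=\Ex\,\rho(E\setminus\cl R_t).
\]
Then $D'=-u$, and $u$ is non-increasing. Hence $u(t+1)\le D(t)$. Moreover, if $a>0$ and $\rho(E\setminus X)\ge a(\kappa(X)-b)$ for all $X$, then $D'\le-a(D-b)$, and therefore
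\begin{equation}\label{eq:decay}
D(t+t')-b\le e^{-at'}\,(D(t)-b).
\end{equation}
Since $\rk(X)\ge\rk(B)-|B\setminus X|$, this applies with $a=1$ and $b=g$. We obtain
\begin{equation}\label{eq:karger}
D(t)\le g+re^{-t}.
\end{equation}
This is essentially Karger's bound~\cite{Karger}. It uses only the marginals of $B$ and needs time $t=\sigma$.

We equip every minor of $M$ with the intersections of $B$ and $R_t$ with its ground set. This preserves evasiveness, and a contraction does not increase $g$. By submodularity, for every $\Phi\subseteq E$,
\begin{equation}\label{eq:split}
D_M(t)\le D_{M|\Phi}(t)+D_{M/\Phi}(t).
\end{equation}
For $a>0$, let $\Phi_a$ be a set maximizing $\rho(\Phi)-a\rk(\Phi)$. Comparing it with its subsets and supersets gives
\begin{equation}\label{eq:phi}
\rho(\Phi_a\setminus X)\ge a\,\kappa_{M|\Phi_a}(X)\ \ (X\subseteq\Phi_a),
\qquad
\rho(X)\le a\rk_{M/\Phi_a}(X)\ \ (X\subseteq E\setminus\Phi_a).
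\end{equation}

\subsection{Loose elements}

An element $i$ is \emph{$s$-loose} for a set $F$ if there is a set $P$ with $i\in P$, $\rho(P)\le s$ and $i\notin\cl(F\setminus P)$. We show that evasiveness makes loose elements rare. We then show that an element which is rarely loose is spanned, a little later, with overwhelming probability.

\begin{lemma}\label{lem:few}
Let $0<s\le\sigma$ and $F\subseteq E$. The $s$-loose elements for $F$ have total mass at most
$\rho(E\setminus F)+se^{s}\bigl(g+\rho(E\setminus F)\bigr)$.
\end{lemma}
\begin{proof}
Let $Y$ be the set of loose elements inside $F$, and fix a witness $P_i$ for each $i\in Y$. Put $Y_B=\{i\in Y:P_i\cap B=\emptyset\}$. Then $\Ex\,\rho(Y_B)\ge e^{-s}\rho(Y)$.

Pick $i_1,\dots,i_k\in Y_B$ one after another, each outside the witnesses of its predecessors, for as long as possible. Their witnesses cover $Y_B$, so $\rho(Y_B)\le ks$. The set $(B\cap F)\cup\{i_{j+1},\dots,i_k\}$ lies in $F\setminus P_{i_j}$ and hence does not span $i_j$. It follows that $r\ge\rk(B\cap F)+k$, and so $k\le\kappa(B)+|B\setminus F|$. Taking expectations gives $\rho(Y)\le se^s(g+\rho(E\setminus F))$.
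\end{proof}

The next lemma does not involve $B$. It uses a coupling in the spirit of Marton's transportation inequalities~\cite{Marton}.

\begin{lemma}\label{lem:couple}
Let $t$ and $\Delta$ be integers with $t>2\Delta>0$, and let $H>0$. If $\Pr[i\notin\cl R_t]\ge e^{-H}$, then with probability at least $1/2$ the element $i$ is $(8Ht/\Delta^2)$-loose for $\cl R_{t-2\Delta}$.
\end{lemma}
\begin{proof}
Fix an integer $m\ge2\mu$ and let $\pi=1-e^{-\mu/m}$. Then $\mu/(2m)\le\pi\le1/2$. We can generate $R_t$ in $mt$ rounds, in each of which every element has an independent trial with success probability $\pi$. Number the trials round by round, and let $f_k$ be the element of trial $k$.

Condition on the event $i\notin\cl R_t$. Let $\pi_k$ be the success probability of trial $k$ given this event and the earlier outcomes. The event is decreasing, so $\pi_k\le\pi$. The conditioned law has relative entropy at most $H$ with respect to the original law. For $x\le\pi$, the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(\pi)$ is at least $(\pi-x)^2/(2\pi)$. The chain rule therefore gives
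\begin{equation}\label{eq:kl}
\Ex\sum_k\frac{(\pi-\pi_k)^2}{\pi}\le2H .
\end{equation}
Realize the conditioned process with independent uniform variables $\xi_k\in[0,1]$, letting trial $k$ succeed if $\xi_k<\pi_k$. Let $G_k$ be the set of elements with a success among the first $k$ trials, and let $G_*$ be the final set. Almost surely $i\notin\cl G_*$.

Call the trials of the first $m(t-\Delta)$ rounds \emph{early} and the others \emph{late}. Put $\gamma=\Delta/(t-\Delta)$ and $\pi'=1-(1-\pi)^{1-\gamma}$, and define
\[
R'=\{f_k: k\text{ early},\ \xi_k<\pi'\},\qquad V=\{f_k:k\text{ early},\ \pi_k\le\xi_k<\pi'\}.
\]
The set $R'$ is distributed as the unconditioned set $R_{t-2\Delta}$. We have $\pi-\pi'\ge(1-\pi)\gamma\pi\ge\gamma\pi/2$. The inequality $(x-a)_+\le x^2/(4a)$ then gives $(\pi'-\pi_k)_+\le(\pi-\pi_k)^2/(2\gamma\pi)$. By~\eqref{eq:kl}, $\Ex|V|\le H/\gamma$.

Let $G$ be the set of elements with an early success, and put
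\[
W=\cl(G\cup V\cup\{i\}),\qquad P=W\setminus\cl G_* .
\]
Then $i\in P$. Also $\cl R'\subseteq W$, so $(\cl R')\setminus P$ lies in $\cl G_*$ and does not span $i$. It remains to bound $\rho(P)$.

Call a late trial $k$ \emph{active} if $f_k\in W\setminus\cl G_{k-1}$. This is determined by $\xi_1,\dots,\xi_{k-1}$. Consider the quantity $\rk(G_k\cup W)-\rk(G_k)$. It is at most $|V|+1$ after the early trials, never increases, and stays at least $1$. It drops by one at each successful active trial. Hence $\Ex\sum_{k\text{ active}}\pi_k\le\Ex|V|$. Since $\pi\le2\pi_k+(\pi-\pi_k)^2/\pi$, we get
\[
\Ex\sum_{k\text{ active}}\pi\le\frac{2H}{\gamma}+2H=\frac{2Ht}{\Delta}.
\]
All $m\Delta$ late trials of an element of $P$ are active, and $m\pi\ge\mu/2$. Thus $\Ex\,\rho(P)\le4Ht/\Delta^2$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of the sampling theorem}

We first prove the theorem up to a factor in front of $g$.

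\begin{lemma}\label{lem:weak}
We have $D(t_*)\le Cg+re^{-\sigma}$, where $t_*=O(\ln^2\sigma)$ and $C=\sigma$ in general, and $t_*=20$ and $C=230$ if $M$ is graphic or uniform.
\end{lemma}
\begin{proof}
The two special classes are treated in Appendix~\ref{app}. For the general case put $t_j=100(j+1)^2$ and $H_j=2^{j+3}$. We claim that, whenever $H_j\le2\sigma$, every matroid with a $(\mu,\sigma)$-evasive set satisfies
\begin{equation}\label{eq:ind}
D(t_j)\le2^jg+re^{-H_j}.
\end{equation}
The largest such $j$ has $H_j>\sigma$ and $2^j\le\sigma$, which gives the lemma.

For $j=0$ the claim follows from~\eqref{eq:karger}. To pass from $j$ to $j+1$ we use induction on $r$, the case $r=0$ being trivial. Write $H=H_j$. If $2^jg\ge re^{-H}$, then $D(t_{j+1})\le D(t_j)\le2^{j+1}g$. So we may assume that $g\le re^{-H}$ and $D(t_j)\le2re^{-H}$.

Let $\Delta=60(j+2)$ and $F=\cl R_{t_{j+1}-2\Delta}$. Since $t_{j+1}-2\Delta\ge t_j+1$, we have $\Ex\,\rho(E\setminus F)\le u(t_j+1)\le2re^{-H}$. By Lemma~\ref{lem:few} and $H\ge8$, the expected mass of the $(H/2)$-loose elements for $F$ is at most
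\[
\bigl(2+\tfrac32He^{H/2}\bigr)e^{-H}r<r/4 .
\]
The non-loops have mass at least $\Ex\rk(B)=r-g\ge r/2$. So some non-loop $i$ is $(H/2)$-loose with probability less than $1/2$. As $8\cdot2H\cdot t_{j+1}/\Delta^2\le H/2$, Lemma~\ref{lem:couple} implies
\[
\Pr[i\notin\cl R_{t_{j+1}}]<e^{-2H}.
\]
For every $X$ we have $\kappa(X)=\kappa_{M/i}(X\setminus\{i\})+\mathbf 1[i\notin\cl X]$. Applying the induction hypothesis to $M/i$ yields $D(t_{j+1})\le2^{j+1}g+(r-1)e^{-2H}+e^{-2H}$, which is~\eqref{eq:ind} for $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Let $\Phi=\Phi_{1/2}$, $w=\rho(E\setminus\Phi)$ and $g_\Phi=\Ex\,\kappa_{M|\Phi}(B\cap\Phi)$. Let $r'$ be the rank of $M/\Phi$, and put $t=t_*+2\ln C\ge2$. For large $c_0$ we have $t\le t_\sigma$.

In $M|\Phi$ we apply Lemma~\ref{lem:weak}, and then~\eqref{eq:decay} with $a=1/2$ and $b=0$, which~\eqref{eq:phi} allows. This gives $D_{M|\Phi}(t)\le g_\Phi+re^{-\sigma}$.

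In $M/\Phi$, the expected rank $y$ of the sample satisfies $y'\ge w-y/2$ by~\eqref{eq:phi}. Hence $y(2)\ge2(1-e^{-1})w\ge w$, and so $D_{M/\Phi}(t)\le r'-w$.

Finally, $\rk(B)\le\rk(B\cap\Phi)+|B\setminus\Phi|$ implies $g\ge g_\Phi+r'-w$. The theorem follows from~\eqref{eq:split}.
\end{proof}

\section{Approximation algorithms}\label{sec:alg}

In this section, $\X$ is the set of bases of a matroid $M$ on $[n]$, with $n\ge3$. Running times count arithmetic operations, coin flips and independence tests.

Theorem~\ref{thm:sampling} is transferred to costs as follows. Let $a\le b$ be two cost vectors. Let $v(X)$ be the minimum cost of a base when the items in $X$ cost $a_i$ and the others cost $b_i$. For $\lambda\in\mathbb R$, let $M_\lambda$ be the minor on $E_\lambda=\{i:a_i\le\lambda<b_i\}$ obtained by deleting the items with $a_i>\lambda$ and contracting those with $b_i\le\lambda$. Write $\kappa_\lambda$ for its corank function. In a greedy base, the number of items of cost at most $\lambda$ is the rank of the set of all such items. Therefore
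\begin{equation}\label{eq:layers}
v(X)=v([n])+\int\kappa_\lambda(X\cap E_\lambda)\,d\lambda .
\end{equation}
Note that minors of graphic matroids are graphic, and minors of uniform matroids are uniform.

\subsection{Failures}

We speak of a \emph{failure instance} for $(K,\Gamma')$ if every deviation is either zero or larger than $\opt(K,\Gamma')-z(\emptyset)$. Each item is then either safe, or useless once it deviates. Edge failures are a main motivation in~\cite{GKP}, and the hardness reductions for~\eqref{M3} given there use such prohibitive deviations.

\begin{algorithm}[htb]
\caption{Random scenarios}\label{alg:one}
Set $\sigma=8+2\ln(n/\varepsilon)$ and $\mu=2\max\{\ln K,\sigma\}/(\Gamma'-\Gamma)$\;
\For{$\lceil16n\,e^{\mu t_\sigma\Gamma}/\varepsilon\rceil$ iterations}{
Draw a sample $R$ of rate $\mu t_\sigma$\;
Add to $\cL$ an optimal base for the scenario $[n]\setminus R$\;}
\end{algorithm}

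\begin{theorem}\label{thm:failure}
Let $\Gamma<\Gamma'$ and $0<\varepsilon\le1$. Consider a failure instance for $(K,\Gamma')$, and let $T=\opt(K,\Gamma')$. Algorithm~\ref{alg:one} solves $(Kn/\varepsilon)^{O(t_\sigma\Gamma'/(\Gamma'-\Gamma))}$ nominal problems, and with probability at least $1-e^{-n}$ its list satisfies
\[
\cost_\Gamma(\cL)\le T+\varepsilon\,(T-z(\emptyset)).
\]
\end{theorem}
\begin{proof}
The number of iterations is as stated. Fix $S$ with $|S|\le\Gamma$, and let $U=\{i:d_i>0\}$. A solution of cost at most $T$ in some scenario contains no item of $U$ that deviates in this scenario. Consider the solutions $x$ of an optimal list with $\hc(x)\le T$ and $x\cap U\cap S=\emptyset$. Their intersections with $U$ thus form a $(\Gamma'-\Gamma)$-robust family. Lemma~\ref{lem:extract} gives a $(\mu,\sigma)$-evasive random member $B$.

Use~\eqref{eq:layers} with $a=c_S$ and $b=\hc+d$. Then $v([n])=z(S)$ and $v(B)\le T$. With $g_\lambda=\Ex\,\kappa_\lambda(B\cap E_\lambda)$ we get $\int g_\lambda\,d\lambda\le T-z(S)$. Put $\eta=\varepsilon/(32n)$. Since $ne^{-\sigma}\le\varepsilon\eta/2$, Theorem~\ref{thm:sampling} gives
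\[
\Ex\,\kappa_\lambda(R\cap E_\lambda)\le g_\lambda+\varepsilon\eta/2 .
\]
There are at most $2n$ different nonempty minors $M_\lambda$. So, except with probability $2n\cdot2\eta=\varepsilon/8$, the sample has corank zero in all those with $g_\lambda<\eta$. The integral over the remaining $\lambda$ has expectation at most $(1+\varepsilon/2)(T-z(S))$. By Markov's inequality it is at most $(1+\varepsilon)(T-z(S))$ with probability at least $\varepsilon/4$. As $z(S)\ge z(\emptyset)$,
\[
\Pr\bigl[v(R)\le T+\varepsilon(T-z(\emptyset))\bigr]\ge\varepsilon/8 .
\]

The value $v(R)$ does not depend on $R\cap S$. Independently, $R\cap S=\emptyset$ has probability at least $e^{-\mu t_\sigma\Gamma}$. In that case the computed base costs at most $z([n]\setminus R)=v(R)$ in scenario $S$. Hence all iterations fail for $S$ with probability at most $e^{-2n}$. There are at most $2^n$ scenarios.
\end{proof}

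\subsection{Arbitrary deviations}

We now drop both the assumption on $d$ and the slack in the budget.

\begin{theorem}\label{thm:general}
Let $\hc\ge0$, let $h\ge1$ be an integer, and let $\sigma=8+\ln n$. A randomized algorithm computes in time $(Kn^h)^{O(t_\sigma)}$ a list $\cL$ that, with probability at least $1-e^{-n}$, satisfies
\[
\cost_\Gamma(\cL)\le O\Bigl(1+\frac{\ln K}{h}\Bigr)\opt(K,\Gamma).
\]
\end{theorem}

The choice $h=\lceil\ln(2K)/\ln n\rceil$ gives the first two rows of Table~\ref{tab}. The choice $h=\lceil\ln(2K)\rceil$ gives a constant factor in quasi-polynomial time. The case $\hc=0$, $d=\mathbf 1$ is of independent interest. If some $K$ bases form a $\Gamma$-robust family, then $(Kn)^{O((\log\log n)^2)}$ such bases can be found in that much time.

We may assume $K\le2^n$ and $2\le\Gamma\le n$, since for $\Gamma\le1$ all scenarios can be enumerated. Suppose for now that we know a number $T>0$ with $T\ge\opt(K,\Gamma)$. Put
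\[
\tau=T/h,\qquad\alpha=1+\ln(2K)/h,\qquad K'=K(n+1)^h,\qquad L=\max\{\ln K',\sigma\}=O(\ln K').
\]
An item is \emph{cheap} if $\hc_i\le\tau$, and \emph{expensive} otherwise. A cheap item is \emph{light} if $d_i\le\tau$, and \emph{heavy} otherwise.

Fix an optimal list. For $|S|\le\Gamma$, let $x_S$ be its best solution in scenario $S$, and let $A_S$ be the set of heavy items in $x_S\setminus S$. Since $c_S(x_S)\le T$,
\begin{equation}\label{eq:fewbad}
\text{all but at most $h$ items of $x_S$ are light or belong to $A_S$.}
\end{equation}
Hence the sets $A_S$ form a $\Gamma$-robust family $\A$ with at most $K'$ members. It is used only in the analysis.

Each base of our list is assembled from three parts. The first part is a greedy solution on a sample. Let $\bar d_i=\min\{d_i,\tau\}$, and let $Q$ be the set of vectors $q\in[0,1]^n$ that are supported on the cheap items and satisfy $\sum_iq_i\le\Gamma$. For $q\in Q$, give each cheap item the price $a_i=\hc_i+q_i\bar d_i\le2\tau$. Let $I(q,X)$ be the greedy independent set for these prices among the light items and the heavy items of $X$, with ties broken by index. Define
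\[
v_q(X)=a(I(q,X))+3\tau\,(r-|I(q,X)|).
\]
This is the function $v$ of~\eqref{eq:layers} if we set $b_i=a_i$ for light items, $b_i=3\tau$ for heavy items, and $a_i=b_i=3\tau$ for expensive items.

\begin{lemma}\label{lem:prices}
Let $R$ be a sample of rate $p=4t_\sigma L/\Gamma$. One can draw in polynomial time a vector $q\in Q$, independent of $R$, such that
\[
\Ex\,v_q(R)\le21\alpha T
\qquad\text{and}\qquad
\Ex\,\bar d(I(q,R)\cap S)\le22\alpha T\quad\text{for all }|S|\le\Gamma .
\]
\end{lemma}
\begin{proof}
We prove the first bound for every fixed $q\in Q$. Let $U$ contain each item $i$ independently with probability $q_i/8$. Then $\Pr[|U|>\Gamma/2]\le1/4$. For a solution $x$ put $y(x)=\sum_{i\in x}q_i\bar d_i$. Since $1-e^{-s}\ge s/2$ on $[0,1]$,
\[
\Pr[\bar d(U\cap x)\le T]\le e^{T/\tau}\,\Ex\,e^{-\bar d(U\cap x)/\tau}\le\exp\Bigl(\frac{T-y(x)/16}{\tau}\Bigr).
\]
This is below $1/(2K)$ if $y(x)>16\alpha T$. So there is a set $U$ with $|U|\le\Gamma/2$ such that every $x$ in the optimal list with $c_U(x)\le T$ has $y(x)\le16\alpha T$.

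Let $|P|\le\lceil\Gamma/2\rceil$. The set $A_{U\cup P}$ avoids $P$. By~\eqref{eq:fewbad}, the base $x_{U\cup P}$ shows that
\[
v_q(A_{U\cup P})\le T+16\alpha T+3\tau h\le20\alpha T .
\]
Thus the members $A\in\A$ with $v_q(A)\le20\alpha T$ form a $\lceil\Gamma/2\rceil$-robust family. Apply Lemma~\ref{lem:extract} with $\mu=4L/\Gamma$, and Theorem~\ref{thm:sampling} to each $M_\lambda$ with $0\le\lambda<3\tau$. By~\eqref{eq:layers}, $\Ex\,v_q(R)\le20\alpha T+3\tau ne^{-\sigma}\le21\alpha T$.

For the second bound we use online gradient ascent~\cite{Zinkevich}. Let $q^1=0$ and $\eta=1/(n\tau)$. For $j=1,\dots,n^2$, draw a fresh sample $R^j$ of rate $p$. Let $w^j$ agree with $\bar d$ on $I(q^j,R^j)$ and be zero elsewhere. Let $q^{j+1}$ be the Euclidean projection of $q^j+\eta w^j$ onto $Q$. For every $q^*\in Q$,
\[
\|q^{j+1}-q^*\|^2\le\|q^j-q^*\|^2-2\eta\,w^j\cdot(q^*-q^j)+\eta^2n\tau^2 .
\]
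Summing and using $\|q^*\|^2\le n$ gives $\sum_jw^j\cdot(q^*-q^j)\le n^2\tau$. Let $q^*$ be the indicator vector of the cheap items in $S$. Then $w^j\cdot q^*=\bar d(I(q^j,R^j)\cap S)$, while $w^j\cdot q^j\le v_{q^j}(R^j)$. Each $R^j$ is independent of $q^j$. So a uniformly random one of $q^1,\dots,q^{n^2}$ satisfies both bounds.
\end{proof}

The second part is a reserve that repairs almost all damage done by the true scenario.

\begin{lemma}\label{lem:reserve}
One can draw in polynomial time a set $F$ of cheap items with the following property. For every $S$ with $|S|\le\Gamma$, with probability $e^{-O(t_\sigma L)}$ the set $F$ contains no heavy item of $S$ and has $\kappa(F)\le21h$.
\end{lemma}
\begin{proof}
Let $N$ be the minor on the heavy items obtained by deleting the expensive items and contracting the light ones. We may assume that $S$ consists of heavy items. By~\eqref{eq:fewbad}, the set of all cheap items has corank at most $h$ in $M$, and $\kappa_N(A)\le h$ for all $A\in\A$. So it suffices to draw a set $X$ of heavy items that has $X\cap S=\emptyset$ and $\kappa_N(X)\le20h$ with the stated probability. We then add all light items to obtain $F$. For graphic and uniform matroids this is done in Appendix~\ref{app}.

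In general, put $s_j=2^{2^j}$, and let $m$ be the least index with $s_m>\Gamma$. Then $1\le m=O(\log\log n)$ and $s_m\le\Gamma^2$. For $0\le j<m$ let $\ell_j=\lfloor\Gamma/s_j\rfloor$, and let $X_j$ be an independent sample of rate $p_j=2t_\sigma L/\ell_j\le4t_\sigma Ls_j/\Gamma$. Let $X_m$ be the whole ground set of $N$. Form $X$ from $X_0$ by adding, for $j=1,\dots,m$, each element of $X_j$ independently with probability $s_j^{-2}$.

By convexity, $1-s_j^{-2}(1-e^{-p_j})\ge\exp(-p_js_j^{-2})$. Hence
\[
\Pr[X\cap S=\emptyset]\ge(1-s_m^{-2})^\Gamma\exp\Bigl(-\Gamma p_0-\Gamma\sum_{1\le j<m}p_js_j^{-2}\Bigr)=e^{-O(t_\sigma L)} .
\]
This event is independent of $X\setminus S$, which we study next.

Pad $S$ with dummy elements to size $\Gamma$. Fix $j<m$ and put $k_j=\ln K'/\ln s_j$. A random $\ell_j$-subset of $S$ contains a given $k$-subset with probability at most $s_j^{-k}$. By a union bound over $\A$, there is an $\ell_j$-subset $S_j$ such that every $A\in\A$ avoiding $S\setminus S_j$ has $|A\cap S|\le k_j$. For these members, the sets $A\setminus S$ form an $\ell_j$-robust family and have corank at most $h+k_j$ in $N$. Coranks in $N$ and in $N\setminus S$ differ by a constant. So Lemma~\ref{lem:extract} and Theorem~\ref{thm:sampling}, applied to $N\setminus S$, give
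\[
\Ex\,\kappa_N(X_j\setminus S)\le h+k_j+1 .
\]

For $j=1,\dots,m$, choose a smallest set $J_j\subseteq X_j\setminus S$ that, together with $X_{j-1}\setminus S$, spans $X_j\setminus S$. Make this choice depend only on these two sets. Then $|J_j|\le\kappa_N(X_{j-1}\setminus S)$. If every $J_j$ is added to $X$ in step $j$, then $X\setminus S$ spans $X_m\setminus S$. The latter set contains a member of $\A$, so $\kappa_N(X\setminus S)\le h$. By Jensen's inequality, this happens with probability at least
\[
\Ex\prod_{j=1}^ms_j^{-2|J_j|}\ge\exp\Bigl(-2\sum_{j=1}^m(h+1+k_{j-1})\ln s_j\Bigr)=e^{-O(h\ln n+mL)} .
\]
Here we used $k_{j-1}\ln s_j=2\ln K'$ and $\sum_j\ln s_j\le4\ln\Gamma$. Finally, $h\ln n\le L$ and $m=O(t_\sigma)$.
\end{proof}

The third part is small enough to be guessed. Algorithm~\ref{alg:two} combines the three parts.

\begin{algorithm}[htb]
\caption{One random base for a given bound $T$}\label{alg:two}
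Draw $q$ and $R$ as in Lemma~\ref{lem:prices}, and independently $F$ as in Lemma~\ref{lem:reserve}\;
Draw $J$ uniformly from the subsets of $[n]$ with at most $21h$ items\;
Extend $I(q,R)$ to a base, using first items of $F$, then items of $J$, then any items\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $S$ with $|S|\le\Gamma$, and let $S'$ be the set of its heavy items. Consider the following events:
\begin{enumerate}
\item $R\cap S'=\emptyset$;
\item $F\cap S'=\emptyset$ and $\kappa(F)\le21h$;
\item $J\subseteq x_S$ and $F\cup J$ spans $M$.
\end{enumerate}
They hold together with probability at least $e^{-p\Gamma}\,e^{-O(t_\sigma L)}(n+1)^{-21h}=e^{-O(t_\sigma L)}$. Condition on them. Then $(q,R)$ is distributed as $(q,R_0\setminus S')$, where $(q,R_0)$ is an unconditioned pair from Lemma~\ref{lem:prices}. Put $I_0=I(q,R_0)$.

Removing candidates never makes the greedy algorithm reject a remaining item that it accepted before. So the computed base contains $I_0\setminus S'$. The items added from $J$ cost at most $c_S(x_S)\le T$ in total. There are at most $r-|I_0|+|I_0\cap S'|$ other items. They are cheap and lie outside $S'$, so each costs at most $2\tau$ in scenario $S$. Heavy items have $\bar d_i=\tau$. The cost of the base in scenario $S$ is therefore at most
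\[
\hc(I_0)+\bar d\bigl(I_0\cap(S\setminus S')\bigr)+2\tau(r-|I_0|)+2\bar d(I_0\cap S')+T
\le v_q(R_0)+2\bar d(I_0\cap S)+T .
\]
By Lemma~\ref{lem:prices}, the right-hand side has expectation at most $66\alpha T$. It is thus at most $132\alpha T$ with probability at least $1/2$. After $n\,e^{O(t_\sigma L)}$ independent runs, the list has $\cost_\Gamma(\cL)\le132\alpha T$, except with probability $2^ne^{-2n}\le e^{-n}$.

It remains to find $T$. We may assume that $\hc$ or $d$ has a positive entry. We take the union of the lists for all $T=2^jw$, where $w$ is such an entry and $j$ is an integer with $|j|=O(\log n)$. If $\opt(K,\Gamma)>0$, it is a sum of at most $2n$ entries, so some $T$ lies between $\opt(K,\Gamma)$ and $2\opt(K,\Gamma)$. If $\opt(K,\Gamma)=0$, then, as $\alpha=O(n)$, some $T$ makes $132\alpha T$ smaller than every positive entry. The list then has cost zero.
\end{proof}

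\section{Lower bound for oracle algorithms}\label{sec:lb}

The reduction of Bertsimas and Sim and the heuristics of~\cite{GKP} access $\X$ only through an oracle for~\eqref{M1}. We show that no algorithm of this type achieves our guarantees for all $\X$, even against a much weaker benchmark.

\begin{theorem}\label{thm:lb}
Let $n=w^4$ with $w$ even, and let $\Gamma=w^2$, $K=n^4$, $\hc=0$ and $d=\mathbf 1$. Let $\theta\le\frac14\ln n$ be a positive integer and $m=\lfloor\ln n/(4\theta)\rfloor$. There is a random family $\X$, together with a nominal oracle, such that the following holds as $n\to\infty$.
\begin{enumerate}
\item With probability $1-o(1)$, we have $\opt(K,\theta\Gamma)=0$.
\item A randomized algorithm that makes fewer than $n^{m/4}$ oracle calls and outputs fewer than $n^{m/4}$ sets finds a list $\cL\subseteq\X$ with $\cost_\Gamma(\cL)=0$ only with probability $o(1)$.
\end{enumerate}
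\end{theorem}
\begin{proof}
Split $[n]$ into $\Gamma$ blocks of size $w^2$. A set belongs to $\X_0$ if there are $m$ blocks in each of which it misses at most $w$ items. The family $\X$ consists of $\X_0$ and $K$ independent \emph{hidden} sets. Each hidden set contains every item independently with probability $\pi=\ln n/(\theta\Gamma)$. For large $n$ we have $4/w^2\le\pi\le1/2$. The oracle returns the lexicographically first minimizer over $\X_0$, unless a hidden set is strictly better.

A hidden set avoids a given set of at most $\theta\Gamma$ items with probability at least $n^{-2}$. So the first claim fails with probability at most $2^ne^{-n^2}$.

Now fix a query $c\in\mathbb R^n$. Let $c^+$ be its positive part and $\nu$ the sum of its negative entries. Let $Y$ consist of $w^3/2$ items with the largest values of $c^+$, and let $\omega$ be the smallest of these values. Put $\tilde c_i=\min\{c_i^+,\omega\}$ and $W=\tilde c([n])\ge\omega w^3/2$. At least $\Gamma/2$ blocks contain at most $w$ items of $Y$. Among them take $m$ blocks of least $\tilde c$-weight, remove $Y$, and add all items of negative cost. This gives a member of $\X_0$ of cost at most
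\[
\nu+2mW/\Gamma\le\nu+\pi W/2 .
\]
A hidden set $x$ costs at least $\nu+\tilde c(x)$. If $\omega=0$, it is never strictly better. Otherwise, by the Chernoff bound, it is strictly better with probability at most $e^{-\pi W/(8\omega)}\le e^{-w/4}$.

Fix the random bits of the algorithm and run it with the oracle for $\X_0$. With probability at least $1-n^{m/4}Ke^{-w/4}=1-o(1)$, the run on $\X$ is identical. If the resulting list contains a set outside $\X_0$, then this set is feasible with probability at most $K(1-\pi)^n=o(1)$. Otherwise, choose a scenario with one uniformly random item from each block. A member of $\X_0$ avoids it with probability at most $w^{-m}=n^{-m/4}$. So some scenario meets every set of the list.
\end{proof}

Thus a polynomial oracle algorithm needs a benchmark budget of $\Omega(\Gamma\log K)$. For failure instances this order is exact, by the convex combination approach of~\cite{BK}.

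\begin{observation}
Let $\X$ be arbitrary, let $0<\varepsilon\le1$, and let $\theta\ge4\max\{\ln K,8\}/\varepsilon$ be an integer. For a failure instance for $(K,\theta\Gamma)$ with $T=\opt(K,\theta\Gamma)$, a list of at most $n+1$ solutions with $\cost_\Gamma(\cL)\le T+\varepsilon(T-z(\emptyset))$ can be computed in oracle-polynomial time.
\end{observation}
\begin{proof}
Apply Lemma~\ref{lem:extract} with $\sigma=8$ and $\mu=\varepsilon/(2\Gamma)$ to the sets $\{i\in x:d_i>0\}$, where $x$ ranges over the solutions of an optimal list with $\hc(x)\le T$. Averaging gives a point $\bar x$ in the convex hull of $\X$ with $\hc\cdot\bar x\le T$ and with $\bar x_i\le\mu$ whenever $d_i>0$. By the equivalence of optimization and separation~\cite{GLS}, such a point can be found and written as a convex combination of at most $n+1$ solutions. In any scenario with $|S|\le\Gamma$, the solutions whose cost rises have total weight at most $\varepsilon/2$. So one of the others costs at most $z(\emptyset)+(T-z(\emptyset))/(1-\varepsilon/2)$, which is within the claimed bound.
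\end{proof}

\section{Conclusion}\label{sec:concl}

For matroid problems with discrete budgeted uncertainty, a carefully designed list of $K$ solutions has only a limited advantage over a list generated from random scenarios. For spanning trees and selection the random list needs to be only polynomially longer. For other matroids the exponent grows by a factor $O((\log\log n)^2)$. General problems behave differently, since polynomial oracle algorithms must concede a logarithmic factor in the budget.

Our exponents are large, and we have not tried to optimize them. We do not know whether Theorem~\ref{thm:sampling} holds with constant $t_\sigma$ for all matroids, or whether a constant factor for arbitrary deviations is possible in polynomial time. Our positive results do not settle the shortest path and assignment problems, and the oracle lower bound does not exclude specialized algorithms for them.

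\appendix
\section{Additional proofs}\label{app}

In a graph, a \emph{star} is the set of non-loop edges at a vertex that has such an edge. We count stars by their vertices and use two facts. A graph of rank $r$ has at least $r$ stars. An edge set that avoids $k$ stars has corank at least $k/2$.

\begin{proof}[Proof of Lemma~\ref{lem:weak} for graphic matroids]
We decompose the graph by density, much as in~\cite{BeK}. Let $k=\lfloor\sigma/4\rfloor\ge\sigma/8$ and $M_{k+1}=M$. For $a=k,\dots,1$ let $M_a=M_{a+1}/\Phi_a$, where $\Phi_a$ is taken in $M_{a+1}$. Let $r_a$ be the rank of $M_a$.

For $a\le k$, the graph of $M_a$ has total mass at most $ar_a$ by~\eqref{eq:phi}. So at least $r_a/2$ of its stars have mass at most $4a\le\sigma$. The set $B$ avoids each of them with probability at least $e^{-4a}$. Hence $g\ge r_ae^{-4a}/4$. Now \eqref{eq:decay}, \eqref{eq:split} and~\eqref{eq:phi} give
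\[
D(20)\le D(8)\le r_1+\sum_{a=1}^kr_{a+1}e^{-8a}\le re^{-\sigma}+4g\sum_{a\ge1}e^{4a-8(a-1)}\le re^{-\sigma}+230g .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak} for uniform matroids]
Let $r\ge1$, $\nu=|E|$, $k=\nu-r+1$ and $\beta=e^{-\mu}$. Then $\kappa(X)=(r-|X|)_+=(|E\setminus X|-k+1)_+$. Since $D(20)\le\min\{r,\nu\beta\}$, we may assume $g<\frac12\min\{r,\nu\beta\}$. From $g\ge r-\mu\nu$ and $g\ge\nu\beta-k$ we then get $r<2\mu\nu$ and $\nu\beta<2k$.

For every $y\ge2$ we have $\kappa(X)\le y^{|E\setminus X|-k}$. If $\mu\ge1/10$, take $y=2/\beta$. Since $4\beta^{18}\le\ln2$,
\[
D(20)\le(\beta/2)^ke^{2\nu\beta^{19}}\le(\beta/2)^ke^{4k\beta^{18}}\le\beta^k .
\]
If $\mu<1/10$, take $y=2$. Since $1-e^{-20\mu}\ge8\mu$,
\[
D(20)\le2^r\,\Ex\,2^{-|R_{20}|}\le2^re^{-4\mu\nu}\le\beta^k .
\]
If $\mu k\le\sigma$, then $\beta^k\le g$, because a set avoiding $k$ elements does not span. Otherwise $\beta^k<e^{-\sigma}$.
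\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reserve} for graphic and uniform matroids]
Let $N$ have ground set $E'$ and rank $r'$.

Suppose $N$ is uniform. Let $X$ be a uniformly random set of $k=(r'-h)_+$ elements. Every member of $\A$ contains a $k$-set, and every set of size $|S|$ is avoided by some member. So some fixed $k$-set avoids a random set of size $|S|$ with probability at least $1/K'$. By symmetry, this probability equals $\Pr[X\cap S=\emptyset]$.

Suppose $N$ is graphic, and put $b=\max\{1,\lfloor\Gamma/(8h)\rfloor\}$. Let $Y\subseteq E'$ with $\kappa_N(Y)\ge4h$. After contracting $Y$, the $4h$ smallest stars have at most $8h\,|E'\setminus Y|/\kappa_N(Y)$ edges in total. A set avoiding them has corank at least $2h$, so it is not in $\A$. By robustness these stars have more than $\Gamma$ edges. Together with the trivial bound $|E'\setminus Y|\ge\kappa_N(Y)$, this gives
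\[
|E'\setminus Y|\ge b\,(\kappa_N(Y)-4h)\qquad\text{for all }Y\subseteq E'.
\]
By the matroid union theorem~\cite{Schrijver}, one can compute in polynomial time $b$ disjoint forests of total size $\min_Y(|E'\setminus Y|+b\rk_N(Y))\ge b(r'-4h)$. Their average corank is at most $4h$, and on average they contain at most $\Gamma/b\le16h$ edges of $S$. So one of them, say $Z$, has $\kappa_N(Z)+|Z\cap S|\le20h$.

Choose one of the forests uniformly at random, and delete from it a uniformly random set of at most $20h$ edges. The result is $Z\setminus S$ with probability at least $n^{-1}(n+1)^{-20h}=e^{-O(L)}$.
\end{proof}

\end{document}
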